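# Efficient inference for the doubly stochastic self-exciting process with a rough baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a subcritical Hawkes process with exponential kernel and time-varying parameters in high-frequency asymptotics. The baseline is $\gamma$-Hölder and the two excitation parameters are $\beta$-Hölder, with known exponents $0<\gamma\le\beta\le1$. We show that the integrated parameter can be estimated at rate $\sqrt n$ if $\beta+\gamma>1/2$, however small $\gamma$ is, and that it cannot if $\beta+\gamma<1/2$. In the first case we prove a central limit theorem whose variance is the exact local minimax bound, provided $\gamma\notin\{1/4,1/6,1/8,\dots\}$. For $\gamma>1/4$ this is the Fisher bound conjectured by Clinet and Potiron. For $\gamma<1/4$ it is a larger, finite step function of $\gamma$, which grows at least exponentially in $1/\gamma$.

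## 1 Introduction

Market events cluster for two reasons: they trigger one another, and the conditions under which they occur keep changing. The self-exciting process of Hawkes (1971) describes the first effect. Ignoring the second biases the estimated excitation (Filimonov and Sornette, 2015), and models with a moving baseline have been studied by Chen and Hall (2013), among others.

Clinet and Potiron (2018) let all three parameters $\theta_t=(\nu_t,a_t,b_t)$ of the exponential model move. They estimate
$$\Theta=\int_0^1\theta_t\,dt$$
from a number of events of order $n$, by averaging bias-corrected local maximum likelihood estimators. For regularity above $3/4$ they obtain a global central limit theorem (GCLT) with variance $\int_0^1\Gamma(\theta_t)^{-1}dt$, where $\Gamma$ is the Fisher information. They indicate how to lower $3/4$ to $1/2$, conjecture that their variance is efficient, and leave rougher parameters open.

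Later work includes inference on the branching ratio with an Itô semimartingale baseline (Potiron et al., 2025), and optimality results for time-homogeneous models (Davis and Kresin, 2026; Duverger and Rousseau, 2026; Herrera-Marín, 2026). The regularity measured for volatility, however, is close to $0.1$ (Gatheral, Jaisson and Rosenbaum, 2018), and trading activity may well be as rough. Some restriction is needed: Petrillo (2026) shows that the exponential Hawkes process has exactly the law of a Cox process, so an unrestricted random baseline can explain all the clustering. How much information survives when the baseline is rough, but not arbitrary?

Our first contribution answers this question. We define a decreasing sequence of positive definite matrices $\Gamma=\Gamma_1\ge\Gamma_2\ge\cdots$. Let the baseline be $\gamma$-Hölder and the excitation parameters $\beta$-Hölder, with $\gamma\le\beta$ and $\beta+\gamma>1/2$. We construct an estimator of $\Theta$ with asymptotic variance
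$$\int_0^1\Gamma_{K(\gamma)}(\theta_t)^{-1}dt,\qquad K(\gamma)=\max\{1,\lfloor 1/(2\gamma)\rfloor\}.\tag{1.1}$$
We prove that (1.1) is the local minimax bound, except at $\gamma=1/4,1/6,\dots$. The conjectured bound is thus correct above $1/4$ and incorrect below. The result covers continuous Itô excitation parameters together with a baseline of any positive regularity.

Our second contribution shows that the line $\beta+\gamma=1/2$ is the true frontier. Below it, every estimator of the integrated baseline loses a power of $n$ in the worst case.

Several ideas are borrowed. Projection on higher-order scores goes back to Bhattacharyya (1946) and Waterman and Lindsay (1996). Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans and Weidner (2024) use higher-order orthogonality to tolerate poorly estimated nuisance parameters. Our bias reduction evaluates Taylor polynomials at independent estimators, as in Koltchinskii and Li (2023). Thresholds on a sum of regularities are familiar from Robins et al. (2009). Here the nuisance scores of each order form an infinite-dimensional space, and the main point is that self-excitation supplies an explicit dual system for them.

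Section 2 fixes notation and Section 3 explains the mechanism. Section 4 gives the model and Section 5 the results. The estimator is constructed in Section 6, and Section 7 concludes. All proofs are in the Appendix.

## 2 The setup

Let $\mathcal O=\{\theta=(\nu,a,b):\nu>0,\ 0<a<b\}$. We write
$$\vartheta=(a,b),\quad \rho=a/b,\quad \kappa=b-a,\quad \phi(t)=ae^{-bt},\quad R(t)=ae^{-\kappa t}.$$
For $\theta\in\mathcal O$, let $P_\theta$ be the law of the stationary Hawkes process $N$ with intensity $\lambda_t=\nu+\int_{s<t}\phi(t-s)dN_s$. Its mean rate is $\bar\lambda=\nu/(1-\rho)$. Put
$$dM_t=dN_t-\lambda_tdt,\qquad dW_t=dM_t/\lambda_t .$$
Solving the linear equation for $\lambda$ gives
$$\lambda_t=\bar\lambda+\int_{s<t}R(t-s)dM_s.\tag{2.1}$$
We denote by $\nabla\lambda_t$ the gradient in $\theta$ with $N$ held fixed. Its first coordinate is $1$.

A *kernel* of order $k$ is a bounded measurable function with bounded support on $\{t_1<\dots<t_k<0\}$. Define the pathwise iterated integrals
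$$I_k(f)=\int f\,dM_{t_1}\cdots dM_{t_k},\qquad J_k(f)=\int f\,dW_{t_1}\cdots dW_{t_k}.$$
Integrals of order $0$ are constants. The $J_k$ are the higher-order scores of the baseline. Indeed, adding a function $\xi$ to the baseline multiplies the likelihood by
$$\mathcal E(\xi)=e^{-\int\xi}\prod_{t\in N}\Big(1+\frac{\xi(t)}{\lambda_t}\Big)=\sum_{k\ge0}J_k(\xi^{\otimes k}).\tag{2.2}$$

## 3 Outline of the problem: two identities

This section is heuristic, apart from (3.1) and (3.2), which are proved in Section 8.2.

Over a few inter-arrival times, a $\gamma$-Hölder baseline moves by about $n^{-\gamma}$. These movements are too fast to be estimated. They give the likelihood equation a bias of order $n^{-2\gamma}$, which exceeds $n^{-1/2}$ when $\gamma<1/4$.

Consider instead an estimating function $\int Z_t\,dM_t$ whose instrument $Z_t$ is an iterated integral over the recent past. Suppose that $M$ is computed with the correct $(a,b)$ and with baseline $\nu$, while the true baseline is $\nu+\eta_t$. Then
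$$E[I_k(f)]=\int f(t_1,\dots,t_k)\,\eta_{t_1}\cdots\eta_{t_k}\,dt.\tag{3.1}$$
The bias of the estimating function therefore drops to $n^{-(k+1)\gamma}$.

The instrument must also be correlated with $\nabla\lambda$. For $k\ge1$ and any exponentially decaying $g$,
$$E_\theta\Big[I_k(f)\int_{s<0}g(-s)dN_s\Big]=\bar\lambda\int f\,\prod_{j<k}R(t_{j+1}-t_j)\,(g+g*R)(-t_k)\,dt.\tag{3.2}$$
For a Poisson process this vanishes when $k\ge2$. For a self-exciting process it does not, because a chain of successive generations links the $k$ times. Instruments of all orders are thus available. Long chains are rare, so the variance increases with the order.

## 4 The model

We take the horizon equal to $1$. Given a path $\theta:[0,1]\to\mathcal O$, we observe the point process $N^n$ with intensity
$$n\nu_t+\int_0^{t-}na_se^{-nb_s(t-s)}dN^n_s.\tag{4.1}$$
This is the model of Clinet and Potiron (2018), conditionally on the parameter process. Fix $0<\gamma\le\beta\le1$ and set
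$$\|\theta\|=\sup_t|\theta_t|+\sup_{s\ne t}\frac{|\nu_t-\nu_s|}{|t-s|^\gamma}+\sup_{s\ne t}\frac{|\vartheta_t-\vartheta_s|}{|t-s|^\beta}.$$
A *bounded class* is a set of paths which is bounded in this norm and takes values in a compact subset of $\mathcal O$.

The target is
$$\Psi(\theta)=\int_0^1\psi(\theta_t)dt,\qquad \psi(\nu,a,b)=\psi_0(a,b)+\nu\,\psi_1(a,b),$$
where $\psi_0,\psi_1$ are smooth and $\mathbb R^d$-valued. Examples are $\Theta$ and the integrated branching ratio $\int_0^1a_t/b_t\,dt$.

## 5 Main results

### 5.1 Preliminary results

For $K\ge1$, let $\mathcal J_K$ be the linear span of the $J_k(f)$ with $1\le k<K$. Define the symmetric matrix $\Gamma_K(\theta)$ by
$$x^\top\Gamma_K(\theta)x=\inf_{H\in\mathcal J_K}E_\theta\Big[\frac{(x\cdot\nabla\lambda_0-H)^2}{\lambda_0}\Big].\tag{5.1}$$
This is the information left after removing the baseline scores of orders $2,\dots,K$. In particular, $\Gamma_1$ is the Fisher information. Let $v_K=\nabla\rho^\top\Gamma_K^{-1}\nabla\rho$ be the corresponding variance for the branching ratio.

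**Proposition 5.1 (information).**

1. Each $\Gamma_K$ is continuous and positive definite on $\mathcal O$, and $\Gamma_{K+1}\le\Gamma_K$.
2. $\Gamma_2(\theta)\ne\Gamma_1(\theta)$ for every $\theta\in\mathcal O$.
3. $v_K\ge\rho^{2-K}/\bar\lambda$.
4. For fixed $\nu,b,K$, we have $v_K\asymp a^{2-2K}$ as $a\to0$.

By part 3, infinitely many of the steps $v_K\le v_{K+1}$ are strict at every $\theta$. By part 4, any given step is strict when the excitation is weak enough.

**Proposition 5.2 (instruments).** Let $K\ge1$, $\varepsilon>0$, and let $\mathcal C\subset\mathcal O$ be compact. There are finitely many kernels $f_j$ of orders $k_j\ge K$, and smooth $\mathbb R^3$-valued functions $c_j$, such that
$$Z(\theta)=(1,0,0)^\top+\sum_jc_j(\theta)I_{k_j}(f_j)$$
satisfies, on a neighbourhood of $\mathcal C$,
$$E_\theta[Z\,\nabla\lambda_0^\top]=\mathrm{Id},\qquad \Gamma_K^{-1}\le V:=E_\theta[\lambda_0ZZ^\top]\le\Gamma_K^{-1}+\varepsilon\,\mathrm{Id}.\tag{5.2}$$

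### 5.2 Global central limit theorem and efficiency

With $D\psi$ the Jacobian matrix of $\psi$, put
$$\Sigma_K(\theta)=\int_0^1\big(D\psi\;\Gamma_K^{-1}D\psi^\top\big)(\theta_t)\,dt .$$

**Theorem 5.3 (GCLT).** Assume $\gamma\le\beta$ and $\beta+\gamma>1/2$, and let $K=K(\gamma)$. There are estimators $\widehat\Psi_n$ and $\widehat\Sigma_n$, depending only on $\gamma$, $\beta$ and $\psi$, such that uniformly over every bounded class:

1. the bounded Lipschitz distance between the law of $\sqrt n(\widehat\Psi_n-\Psi(\theta))$ and $\mathcal N(0,\Sigma_K(\theta))$ tends to $0$;
2. $nE[(\widehat\Psi_n-\Psi(\theta))(\widehat\Psi_n-\Psi(\theta))^\top]\to\Sigma_K(\theta)$;
3. $\widehat\Sigma_n\to\Sigma_K(\theta)$ in probability.

**Theorem 5.4 (efficiency bound).** Let $\psi$ be real-valued, and let $\theta^*$ be a path with $\|\theta^*\|<\infty$. Suppose that $K=1$ or $K\gamma<1/2$. Then for every $\varrho>0$,
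$$\liminf_{n\to\infty}\ \inf_{\widetilde\Psi}\ \sup_{\|\theta-\theta^*\|\le\varrho}nE\big[(\widetilde\Psi-\Psi(\theta))^2\big]\ \ge\ \Sigma_K(\theta^*),$$
where the infimum is over all estimators.

If $\gamma\notin\{1/4,1/6,\dots\}$, we may take $K=K(\gamma)$ in Theorem 5.4. Under the assumptions of Theorem 5.3, the two bounds then agree as $\varrho\to0$. At $\gamma=1/(2k)$ with $k\ge2$, they place the local minimax risk between $\Sigma_{k-1}$ and $\Sigma_k$. Together with Proposition 5.1, this shows that the variance in Clinet and Potiron (2018) is the efficient bound for $\Theta$ when $\gamma>1/4$, and is unattainable when $\gamma<1/4$.

**Corollary 5.5 (random parameters).** Under the assumptions of Theorem 5.3, let $\theta$ be a random path in $\mathcal O$ with $\|\theta\|<\infty$ almost surely. Suppose that (4.1) holds conditionally on $\theta$. Then, $\sigma(\theta)$-stably in law,
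$$\sqrt n(\widehat\Psi_n-\Psi(\theta))\to\Sigma_K(\theta)^{1/2}\mathcal N(0,\mathrm{Id}),$$
with the normal vector independent of $\theta$.

For instance, $(a,b)$ may be a continuous Itô semimartingale with locally bounded coefficients and $0<a_t<b_t$, and $\log\nu$ a fractional Brownian motion of any Hurst index. Take $\gamma<1/2$ below that index, and $\beta<1/2$ close to $1/2$.

### 5.3 What happens when the excitation is also rough?

**Theorem 5.6 (loss of the parametric rate).** Assume $\gamma\le\beta$ and $\beta+\gamma<1/2$. Let $\theta^*$ be a constant path, let $\varrho>0$, and let
$$\frac{2(\beta+\gamma)}{1+2(\beta+\gamma)}<\alpha<\frac12 .$$
Then
$$\liminf_{n\to\infty}\ \inf_{\widetilde\nu}\ \sup_{\|\theta-\theta^*\|\le\varrho}P\Big(\Big|\widetilde\nu-\int_0^1\nu_tdt\Big|\ge n^{-\alpha}\Big)\ge\frac12 .$$

The reason is as follows. If $\nu$ and $a$ oscillate together on a very fine scale, spontaneous events have slightly more children than other events. The extra children can be reproduced by a baseline which is slightly higher and slightly more autocorrelated.

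## 6 Statistical implementation

We construct an estimator for a fixed convex compact set $\mathcal C\subset\mathcal O$ and a fixed tolerance $\varepsilon$. The estimator of Theorem 5.3 is obtained by letting $\mathcal C$ grow and $\varepsilon$ shrink slowly.

From now on, time is multiplied by $n$. The process $N$ lives on $[0,n]$, the factors $n$ in (4.1) disappear, and $\theta_t$ denotes the rescaled path. Split $[0,n]$ into blocks $B_i=((i-1)h,ih]$ of equal length $h\sim n^{\epsilon_0}$. Put
$$u=(h/n)^\gamma,\qquad v=(h/n)^\beta,\qquad \ell=(\log n)^2 .$$
Since $\beta+\gamma>1/2$ and $(K+1)\gamma>1/2$, we can choose $\epsilon_0\in(0,1/2)$ so small that
$$u=O(1/h),\qquad uv+u^{K+1}=O(n^{-1/2-\epsilon_0}).\tag{6.1}$$

**One-step map.** Let $\lambda_t(\theta)=\nu+\int_{[t-\ell,t)}\phi(t-s)dN_s$. Let $Z_t(\theta)$ be the instrument of Proposition 5.2, shifted to time $t$ and computed from $dN_s-\lambda_s(\theta)ds$. Define
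$$G_i^\psi(\theta)=\psi(\theta)+D\psi(\theta)\,\frac1h\int_{B_i}Z_t(\theta)\big(dN_t-\lambda_t(\theta)dt\big).$$

**Pilot.** From the counts in the unit intervals of $B_i$, compute the empirical mean and the autocovariances at lags $1$ and $2$. Let $T_i^{(0)}\in\mathcal C$ minimize the distance between these three numbers and their values under $P_\theta$.

**Bias reduction.** Fix an integer $q\ge2/\epsilon_0$. A polynomial $p$ of degree at most $q$ on $\mathbb R^3$ has a unique *polar form* $p^\flat(x_1,\dots,x_q)$. This is the symmetric function, affine in each argument, which equals $p$ on the diagonal. For any $\theta$,
$$p^\flat(x_1,\dots,x_q)=\sum_{j=0}^q\frac1{j!}\binom qj^{-1}\sum_{k_1<\dots<k_j}D^jp(\theta)[x_{k_1}-\theta,\dots,x_{k_j}-\theta].\tag{6.2}$$

Let $P_i^\psi$ be the Taylor polynomial of degree $q$ of $G_i^\psi$ at $T^{(0)}_{i-2}$. Set $d_0=2$ and $d_{j+1}=4+qd_j$. For $i\ge d_{j+1}$, define
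$$S_i^{\psi,j}=(P_i^\psi)^\flat\big(T^{(j)}_{i-4},T^{(j)}_{i-4-d_j},\dots,T^{(j)}_{i-4-(q-1)d_j}\big),\qquad T_i^{(j+1)}=S_i^{\mathrm{id},j}.\tag{6.3}$$
For large $n$, induction shows that $T_i^{(j)}$ uses only the data in $((i-d_j+\frac12)h,ih]$. Hence $G_i^\psi$, the pilot and the $q$ arguments in (6.3) use stretches of data at least $h/2$ apart.

Finally, for a fixed level $j_*$ given by Lemma 8.5,
$$\widehat\Psi_n=\frac hn\sum_{i\ge d_{j_*+1}}S_i^{\psi,j_*},\qquad \widehat\Sigma_n=\frac hn\sum_i\big(D\psi\,\Gamma_K^{-1}D\psi^\top\big)(T_i^{(0)}).\tag{6.4}$$

## 7 Conclusion

When the baseline is the roughest parameter, the sum $\beta+\gamma$ decides whether the integrated parameter can be estimated at rate $\sqrt n$. Above the frontier, the integer $K(\gamma)$ decides the best variance.

We have not treated the line $\beta+\gamma=1/2$, the exact constant at $\gamma=1/4,1/6,\dots$, or adaptation to unknown exponents. Theorem 5.6 is only a lower bound, and it concerns the baseline. The optimal rates below the frontier remain open, in particular for the branching ratio.

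## 8 Appendix

### 8.1 Localization

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. We write $x\lesssim y$ if $x\le C(\log n)^Cy$ up to a negligible term. A *local statistic* at $t$ is a function of the points in $[t-2\ell,t+C]$ which is bounded by a fixed polynomial in $\ell$ and the number of these points. Constants are uniform over measurable paths with values in a compact subset of $\mathcal O$.

**Lemma 8.1.**

1. Counts in unit intervals have a uniformly bounded exponential moment. Local statistics have $L^p$ norms $\lesssim1$ for all $p$.
2. If $t\ge3\ell$ and two paths differ by at most $e$ on $[t-3\ell,t+C]$, the expectations of a local statistic at $t$ differ by $\lesssim e$. Either law may be a stationary one.
3. Outside an event of negligible probability, $N$ agrees on $[0,n]$ with a process whose restrictions to sets more than $\ell$ apart are independent. A centred sum of $h$ local statistics at consecutive integers has $L^p$ norms $\lesssim\sqrt h$.

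*Proof.* Use the cluster representation of Hawkes and Oakes (1974). Immigrants arrive at rate $\nu_t$. A point at $s$ has a Poisson$(a_s/b_s)$ number of children, with exponential delays of rate $b_s$. By comparison with a fixed subcritical branching process, the size and length of a cluster have exponential tails. The Laplace functional of the Poisson process of clusters gives part 1.

Clusters longer than $\ell$ meet $[0,n]$ with negligible probability. Deleting them gives the process in part 3. The moment bound follows by splitting the sum into $O(\ell)$ sums of independent terms and applying Rosenthal's inequality.

For part 2, couple maximally the immigrants in $[t-3\ell,t+C]$, and then the offspring of each common point. A discrepancy has probability $O(\ell e)$. Outside a negligible event, the statistic is bounded by a power of $\log n$. ∎

The statistics of Section 6 have moments of polynomial size, so negligible events do not affect our moment bounds. Truncating the memory of an intensity at $\ell$ also causes a negligible error in every $L^p$. We use both facts without comment. Taking $n$ of order $1/e$ in part 2 shows that, for fixed kernels, the expectations in (5.1) and (5.2) are continuous in $\theta$.

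### 8.2 Iterated integrals and proofs of Propositions 5.1 and 5.2

Under the assumptions of (3.1), $dM_t-\eta_tdt$ is a martingale increment. Integrating out $t_k,\dots,t_1$ in turn proves (3.1).

By (2.1), $\int g(-s)dN_s$ is a constant plus $\int(g+g*R)(-s)dM_s$. Write $I_k(f)=\int F_t\,dM_t$, where $F_t$ is an iterated integral of order $k-1$. The left side of (3.2) is then
$$\int(g+g*R)(-t)\,E_\theta[F_t\lambda_t]\,dt.$$
Since $\phi+\phi*R=R$, induction proves (3.2).

Finally, $d\langle M,W\rangle_t=dt$ and $d\langle W\rangle_t\le dt/\nu$. Hence, by induction,
$$E_\theta[I_k(f)J_l(g)]=\mathbf 1_{k=l}\int fg,\qquad E_\theta[J_k(g)^2]\le\nu^{-k}\|g\|_2^2.\tag{8.1}$$

**Lemma 8.2.** For all integers $j,k\ge0$, $E_\theta[\lambda_0^jI_k(f)^2]\le C_{j,k}\|f\|_2^2$.

*Proof.* We use induction on $k$, for all $j$ at once. Let $X_t=\int_{s<t}F_sdM_s$, with $F$ as above. By stationarity and the induction hypothesis, $\int E_\theta[\lambda_s^iF_s^2]ds\le C\|f\|_2^2$ for each $i$.

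The process $\lambda$ is Markov. Its generator is triangular on polynomials, with eigenvalues $-i\kappa$. So $m_s(x)=E_\theta[\lambda_t^j\mid\lambda_s=x]$ is a polynomial of degree $j$ with bounded coefficients, and its nonconstant coefficients are $O(e^{-\kappa(t-s)})$. Itô's formula for $m_s(\lambda_s)X_s^2$ gives
$$E_\theta[\lambda_t^jX_t^2]=\int_{s<t}E_\theta\Big[\lambda_s\Big(m_s(\lambda_s+a)F_s^2+2X_sF_s\big(m_s(\lambda_s+a)-m_s(\lambda_s)\big)\Big)\Big]ds.$$
Let $A=\sup_{t\le0}E_\theta[\lambda_t^jX_t^2]$, which is finite. Since $\lambda\ge\nu$, the Cauchy–Schwarz inequality yields $A\le C\|f\|_2^2+C\sqrt A\,\|f\|_2$. The claim follows. ∎

Let $\mathcal L$ be the space of functions of $N|_{(-\infty,0)}$ with finite norm $E_\theta[\lambda_0Z^2]^{1/2}$. Let $\mathcal Z_K$ be the span of the constants and of the $I_k(f)$ with $k\ge K$.

**Lemma 8.3.** $\mathcal Z_K$ is a dense subspace of $\{Z\in\mathcal L:E_\theta[ZH]=0\text{ for all }H\in\mathcal J_K\}$.

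*Proof.* The inclusion follows from (8.1). We prove density in two steps.

**Step 1.** We show that the iterated integrals of all orders span a dense subspace of $\mathcal L$. Let $\mathcal A$ be the span of the $I_k(f)$, $k\ge0$, where $f$ is now only required to satisfy $|f|\le Ce^{ct_1}$ for some $c>0$. Truncating $f$ approximates each of them in $\mathcal L$.

Let $X_t=\int_{s<t}F_sdM_s$ have order $k$ and $Y_t=\int_{s<t}g_sdM_s$ have order one. Then
$$X_0Y_0=\int(Y_tF_t+X_tg_t+g_tF_t)\,dM_t+\int g_t\lambda_tF_t\,dt.$$
By (2.1), both $Y_tF_t$ and $\lambda_tF_t$ are products of an integral of order $k-1$ with integrals of order at most one. Induction on $k$ and Fubini's theorem give $X_0Y_0\in\mathcal A$. The exponential bound is preserved, with a smaller $c$.

Each count $N(B)$, for a bounded interval $B$, is a constant plus an integral of order one. So $\mathcal A$ contains all polynomials in such counts. These polynomials are dense in $\mathcal L$, because the counts generate the $\sigma$-field and have exponential moments under $\lambda_0P_\theta$.

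**Step 2.** Let $Z$ annihilate $\mathcal J_K$, and let $Z'=\sum_kI_k(f_k)$ be a finite sum within distance $\varepsilon$ of $Z$. For $1\le k<K$, (8.1) gives
$$\|f_k\|_2^2=E_\theta[(Z'-Z)J_k(f_k)]\le C\varepsilon\|f_k\|_2.$$
By Lemma 8.2, deleting these terms moves $Z'$ by $O(\varepsilon)$. ∎

*Proof of Proposition 5.1, part 1, and of Proposition 5.2.* Monotonicity is clear. For $Z\in\mathcal Z_K$, (8.1) and the Cauchy–Schwarz inequality give
$$E_\theta[Z\,x\cdot\nabla\lambda_0]^2\le E_\theta[\lambda_0Z^2]\;x^\top\Gamma_Kx.\tag{8.2}$$
The functions $\partial_a\phi$ and $\partial_b\phi$ are linearly independent, and the Volterra map $g\mapsto g+g*R$ is injective. By (3.2), there are kernels $f,f'$ of order $K$ such that
$$E_\theta\big[(1,I_K(f),I_K(f'))^\top\nabla\lambda_0^\top\big]$$
is invertible. Thus $\Gamma_K$ is positive definite, by (8.2). The same inequality shows that $E_\theta[Z\nabla\lambda_0^\top]=\mathrm{Id}$ implies $V\ge\Gamma_K^{-1}$.

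Let $H^*$ be the coordinatewise projection of $\nabla\lambda_0$ on the closure of $\mathcal J_K$, for the norm in (5.1). Then
$$Z^*=\Gamma_K^{-1}(\nabla\lambda_0-H^*)/\lambda_0$$
annihilates $\mathcal J_K$, satisfies $E_\theta[Z^*\nabla\lambda_0^\top]=\mathrm{Id}$, and has $V=\Gamma_K^{-1}$. Approximate it by $Z'\in\mathcal Z_K^3$, using Lemma 8.3, and multiply $Z'$ by the inverse of $E_\theta[Z'\nabla\lambda_0^\top]$. This gives (5.2) at the given $\theta$. With the kernels fixed, the normalizing matrix is smooth in $\theta$ by (3.2).

The quadratic forms of both $\Gamma_K$ and $\Gamma_K^{-1}$ are therefore upper semicontinuous, being infima of locally defined continuous functions. Hence $\Gamma_K$ is continuous, and near each $\theta$ one choice of kernels satisfies (5.2). Combine finitely many choices by a smooth partition of unity. The normalization is preserved, and so is the upper bound, by convexity. The first column of the normalization forces the constant term to be $(1,0,0)^\top$. ∎

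*Proof of Proposition 5.1, parts 2–4.* Take $f=\mathbf 1_{[-1,0)}$. By (2.2), $E_\theta[J_1(f)/\lambda_0]$ is the derivative of the mean of $1/\lambda_0$ when extra immigrants are added on $[-1,0)$. Each added cluster strictly increases $\lambda_0$, so this derivative is negative. Thus $(\Gamma_2)_{11}<(\Gamma_1)_{11}$, which proves part 2.

For part 3, define
$$(\mathcal TX)_t=\int_{s<t}\phi(t-s)X_s\,dN_s/\lambda_s.$$
Since $\lambda=\nu+\mathcal T\lambda$, we have
$$\mathcal T^K\lambda=a\,\partial_a\lambda-\sum_{1\le j<K}\mathcal T^j\nu .$$
Substituting $dN_s/\lambda_s=dW_s+ds$ shows that the last sum, at time $0$, is a constant $c$ plus an element of the closure of $\mathcal J_K$. Moreover, $0\le\mathcal T^K\lambda\le\lambda$ and $E_\theta[(\mathcal T^K\lambda)_0]=\rho^K\bar\lambda$. So for $x=(-c,a,0)$,
$$x^\top\Gamma_Kx\le E_\theta[(\mathcal T^K\lambda)_0^2/\lambda_0]\le\rho^K\bar\lambda.\tag{8.3}$$
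Part 3 follows from $\rho^2=(\nabla\rho\cdot x)^2\le v_K\,x^\top\Gamma_Kx$.

For part 4, note that
$$(\mathcal T^K\lambda)_0\le\nu^{1-K}a^K\sum_{t_1<\dots<t_K<0}e^{bt_1},$$
where the sum is over points of $N$. It has a bounded second moment as $a\to0$. The middle term of (8.3) is therefore $O(a^{2K})$, which gives the lower bound on $v_K$.

Conversely, by (3.2), the pair
$$\big(a^{1-K}E_\theta[I_K(f)\partial_a\lambda_0],\ a^{-K}E_\theta[I_K(f)\partial_b\lambda_0]\big)$$
converges to $\nu\int f\,e^{bt_1}(1,t_K)\,dt$. Choose $f,f'$ with linearly independent limits. There are then bounded $c,c'$ such that $Z=a^{1-K}(cI_K(f)+c'I_K(f'))$ satisfies $E_\theta[Z\nabla\lambda_0]=\nabla\rho$. By (8.2), $v_K\le E_\theta[\lambda_0Z^2]=O(a^{2-2K})$. ∎

### 8.3 Bias reduction of the local estimator

In Sections 8.3 and 8.4 we assume $\beta+\gamma>1/2$ and $K=K(\gamma)$. All estimates are uniform over a bounded class with values in $\mathcal C$.

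Let $\bar\theta_i=\theta_{ih}$. Over any fixed number of blocks next to $B_i$, the baseline varies by $O(u)$ and $\vartheta$ by $O(v)$. Let $Q_i(e_1,e_2)$ be the box centred at $\bar\theta_i$ with half-width $e_1$ in $\nu$ and $e_2$ in $a$ and $b$.

By (3.2), there is a matrix-valued function $k(\theta,r)$ such that, for every bounded deterministic $\zeta$,
$$D\psi(\theta)\,E_\theta\Big[Z(\theta)\int_{s<0}\nabla_\vartheta\phi(-s)\cdot\zeta_s\,dN_s\Big]=\int_0^\infty k(\theta,r)\zeta_{-r}\,dr .$$
Both $k$ and its derivative in $\theta$ are $O(e^{-cr})$. By (5.2), $\int_0^\infty k(\theta,r)dr=D_\vartheta\psi(\theta)$. Extend the path by a constant to negative times, and define
$$\tau_i^\psi=\frac1h\int_{B_i}\Big(\psi(\theta_t)+\int_0^\infty k(\theta_t,r)(\vartheta_{t-r}-\vartheta_t)\,dr\Big)dt .$$

**Lemma 8.4.** Let $i\ge2$, $u\le e_1=o(1)$ and $v\le e_2\le e_1$. Then
$$\sup_{\theta\in Q_i(e_1,e_2)}\big|EG_i^\psi(\theta)-\tau_i^\psi\big|\lesssim e_1e_2+e_1^{K+1}.\tag{8.4}$$
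Moreover, $\frac hn\sum_i\tau_i^\psi=\Psi+o(n^{-1/2})$.

*Proof.* Put $\eta_t=\nu_t-\nu$ and $\zeta_t=\vartheta_t-\vartheta$. We need the mean of $Z_t(\theta)(\lambda_t-\lambda_t(\theta))$. In every $L^p$,
$$\lambda_t-\lambda_t(\theta)=\eta_t+\int_{[t-\ell,t)}\nabla_\vartheta\phi(t-s)\cdot\zeta_s\,dN_s,$$
up to an error $\lesssim e_2^2$.

For the first term, replace the true excitation parameters by the constant $\vartheta$, keeping the true baseline. By Lemma 8.1, this changes $EZ_t(\theta)$ by $\lesssim e_2$. Now (3.1) applies, and gives
$$|EZ_t(\theta)-(1,0,0)^\top|\lesssim e_2+e_1^K.$$

The second term, multiplied by $Z_t(\theta)$, is $e_2$ times a local statistic. Replacing the true law by $P_\theta$ costs $\lesssim e_1e_2$.

Write $\zeta_{t-r}=\zeta_t+(\vartheta_{t-r}-\vartheta_t)$. Up to the error in (8.4), $EG_i^\psi(\theta)$ is then the block average of
$$\psi(\theta)+D\psi(\theta)(\theta_t-\theta)+\int_0^\infty k(\theta,r)(\vartheta_{t-r}-\vartheta_t)\,dr.$$
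Since $\psi$ is affine in $\nu$, the first two terms equal $\psi(\theta_t)+O(e_1e_2)$. Replacing $k(\theta,r)$ by $k(\theta_t,r)$ costs $O(e_1v)$. This proves (8.4).

For the last assertion, return to the interval $[0,1]$. Let $f$ be $\gamma$-Hölder and $g$ be $\beta$-Hölder, both of norm at most one, and put
$$A(s)=\int_0^1f(t)(g(t-s)-g(t))\,dt.$$
Fix $\sigma$ with $1/2<\sigma<\min(1,\beta+\gamma)$. A change of variables gives
$$A(2s)-2A(s)=\int_0^{1-s}(f(t+s)-f(t))(g(t-s)-g(t))\,dt+O(s^{1+\beta})=O(s^\sigma).$$
Iterating until $2^js$ is of order one yields $A(s)=O(s^\sigma)$. Apply this with $f(t)=k(\theta_t,r)$, $g=\vartheta$ and $s=r/n$. The terms involving $k$ contribute $O(n^{-\sigma})$ in total. ∎

**Lemma 8.5.** For every fixed $j$ and $p$,
$$\|T_i^{(j)}-\bar\theta_i\|_{L^p}\lesssim h^{-1/2},\qquad\|S_i^{\psi,j}-G_i^\psi(\bar\theta_i)\|_{L^p}\lesssim h^{-1}.\tag{8.5}$$
There is a level $j_*$, depending only on the exponents, such that
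$$|ES_i^{\psi,j_*}-\tau_i^\psi|\lesssim uv+u^{K+1}+n^{-1}.\tag{8.6}$$

*Proof.* **Step 1: fluctuations.** Under $P_\theta$, the covariance density is $\bar\lambda a(a+2\kappa)e^{-\kappa|t|}/(2\kappa)$. The three moments used by the pilot therefore determine $\kappa$, then $a$, then $\nu$, and they do so smoothly. Lemma 8.1 gives the first bound in (8.5) for $j=0$.

The derivatives of $G_i^\psi$ up to order $q+1$, maximized over $\theta$ near $\mathcal C$, have $L^p$ norms $\lesssim1$. Under the stationary law with parameter $\bar\theta_i$, both $G_i^\psi(\bar\theta_i)-\psi(\bar\theta_i)$ and $DG_i^\psi(\bar\theta_i)$ have negligible mean. For the derivative, this is the normalization in (5.2). By Lemma 8.1, both have $L^p$ norms $\lesssim h^{-1/2}$ under the true law.

At $\bar\theta_i$, the value and the derivative of $P_i^\psi$ differ from those of $G_i^\psi$ by $\lesssim h^{-q/2}$. Now use (6.2) at $\theta=\bar\theta_i$. If the first bound in (8.5) holds at level $j$, every term except the constant one is $\lesssim h^{-1}$, by Hölder's inequality. This gives the second bound at level $j$, and hence the first at level $j+1$.

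**Step 2: means.** Suppose that, for every $i$, the means $\mu_1,\dots,\mu_q$ of the arguments in (6.3) lie in $Q_i(e_1,e_2)$, where $u\le e_1\lesssim h^{-1/2}$ and $v\le e_2\le e_1$. By Step 1, this holds at level $0$ with $e_1=e_2\lesssim h^{-1/2}$.

By Lemma 8.1, we may treat $G_i^\psi$, the pilot and the $q$ arguments as independent. The conditional mean of $S_i^{\psi,j}$ given the pilot is then $p^\flat(\mu_1,\dots,\mu_q)$, where $p$ is the Taylor polynomial of $EG_i^\psi$ at the pilot.

For any box $Q$ and constant $\tau$,
$$\sup_{Q^q}|p^\flat-\tau|\le C_q\sup_Q|p-\tau|.$$
To see this, map $Q$ affinely onto a cube and use the equivalence of norms in finite dimension. The Taylor remainder, maximized over $Q_i(e_1,e_2)$, has mean $\lesssim h^{-(q+1)/2}\lesssim n^{-1}$. Thus (8.4) gives
$$|ES_i^{\psi,j}-\tau_i^\psi|\lesssim e_1e_2+e_1^{K+1}+n^{-1}.\tag{8.7}$$

The vector $\tau_i^{\mathrm{id}}-\bar\theta_i$ is $O(u)$ in its first coordinate and $O(v)$ in the others. So at the next level we may take
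$$e_1'\lesssim u+e_1^2,\qquad e_2'\lesssim v+e_1e_2+e_1^{K+1}.$$
After finitely many levels, $e_1\lesssim u$. After finitely many more, $e_2\lesssim v+u^{K+1}$. Substituting in (8.7) proves (8.6). ∎

### 8.4 Proof of the GCLT

The omitted blocks in (6.4) contribute $O(h/n)$. Lemmas 8.4 and 8.5 and condition (6.1) therefore give $E\widehat\Psi_n-\Psi=o(n^{-1/2})$.

Let $M$ now be the martingale under the true law, and put $U_t=D\psi(\bar\theta_i)Z_t(\bar\theta_i)$ for $t\in B_i$. On this block, $\|\lambda_t-\lambda_t(\bar\theta_i)\|_{L^p}\lesssim u$. By (8.5),
$$S_i^{\psi,j_*}-ES_i^{\psi,j_*}=\frac1h\int_{B_i}U_t\,dM_t+r_i,\qquad Er_i=0,\quad\|r_i\|_{L^2}\lesssim h^{-1}.$$
Up to negligible errors, the $r_i$ have a fixed range of dependence. So $\frac hn\sum_ir_i$ has second moment $\lesssim1/(nh)$. Integrating over the retained blocks, we obtain
$$\sqrt n(\widehat\Psi_n-\Psi)=n^{-1/2}\int U_t\,dM_t+o_{L^2}(1).$$

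The bracket of this martingale is $n^{-1}\int U_tU_t^\top\lambda_tdt$. By Lemma 8.1, it differs by $o_{L^1}(1)$ from
$$n^{-1}\int_0^n(D\psi\,V D\psi^\top)(\theta_t)\,dt.$$
The Lyapunov condition holds, since $n^{-2}E\int|U_t|^4\lambda_tdt\lesssim n^{-1}$. We can thus apply the martingale central limit theorem (Jacod and Shiryaev, 2003, Chapter VIII) along any sequence of paths in the class, after extracting a subsequence on which the covariance converges. This proves parts 1 and 2 uniformly, with $V$ in place of $\Gamma_K^{-1}$. Part 3 follows from (8.5) and the continuity of $\Gamma_K^{-1}$.

Finally, take an increasing sequence of bounded classes such that every bounded class is contained in one of them. For the $m$th class, choose $\varepsilon$ in (5.2), and then $n_m$, so that the errors in parts 1–3 are at most $1/m$ for $n\ge n_m$. Take $n_m$ increasing, and use the $m$th estimator when $n_m\le n<n_{m+1}$. This proves Theorem 5.3.

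For Corollary 5.5, apply the theorem conditionally on $\theta$ and use dominated convergence. ∎

### 8.5 Proof of Theorem 5.4

We use the van Trees inequality (Gill and Levit, 1995). Let $(P_x)$ be a smooth one-parameter family with Fisher information $\mathcal I(x)$. Let $p$ be a smooth compactly supported density with finite information $\mathcal I(p)$. Then, for smooth $\Phi$ and any estimator $\widetilde\Psi$,
$$\int E_x(\widetilde\Psi-\Phi(x))^2p(x)\,dx\ge\frac{(\int\Phi'p)^2}{\int\mathcal I\,p+\mathcal I(p)}.\tag{8.8}$$

**Step 1: scores on a window.** In this step $t\in[0,1]$ is the original time. Fix a smooth $\mathbf d:[0,1]\to\mathbb R^3$ and $\varepsilon>0$, and put $\iota(t)=\mathbf d(t)^\top\Gamma_K(\theta^*_t)\mathbf d(t)$. By continuity and compactness, finitely many $H\in\mathcal J_K$ suffice to come within $\varepsilon$ of $\iota(t)$ in (5.1), for all $t$.

Let $L_0$ bound the supports of their kernels, and let $H_s$ be the shift of $H$ to time $s$. Then $\int_{L_0}^LH_sdW_s$ is a sum of iterated $W$-integrals on $(0,L]$, of orders $2,\dots,K$.

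The tensors $g^{\otimes k}$ with $g\in C_c^\infty(0,L)$ span a dense subspace of $L^2$ on the ordered simplex. Fix $L$ large and use (8.1). We obtain, for each $t$, one of finitely many finite sums
$$A=\sum_lc_lJ_{k_l}(g_l^{\otimes k_l}),\qquad 2\le k_l\le K,$$
now taken over $(0,L]$, such that
$$E_{\theta^*_t}\Big[\Big(\int_0^L\mathbf d(t)\cdot\nabla\lambda_s\,dW_s-A\Big)^2\Big]\le L(\iota(t)+2\varepsilon).\tag{8.9}$$
If $K=1$, then $A=0$, and we omit the random perturbation below.

**Step 2: a random baseline.** Choose $\gamma'$ with $\gamma<\gamma'<1/(2K)$, and let $\delta=n^{-\gamma'}$. Choose weights $w_k(m)$ satisfying
$$\sum_{m=0}^Kw_k(m)m^j=\mathbf 1_{j=k},\qquad 0\le j\le K.$$
Let $\varpi$ be the signed measure on functions which puts mass $c_l\delta^{-k_l}w_{k_l}(m)$ at $mg_l$. Its total mass and first moment vanish, and its total variation is $O(\delta^{-K})=o(\sqrt n)$.

Let $\pi_0$ be uniform on the finite set of functions $mg_l$. For bounded $x$ and large $n$,
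$$\pi_x=\pi_0-xn^{-1/2}\varpi$$
is a probability measure.

Start from the path $\theta^x=\theta^*+xn^{-1/2}\mathbf d$. Cut $[0,n]$ into windows of length $L$, and assign to each the sum $A$ chosen for its left endpoint. Independently on each complete window, add $\delta\omega$ to the baseline, where $\omega$ has law $\pi_x$. The resulting path is within $O(n^{-1/2}+\delta n^\gamma)=o(1)$ of $\theta^*$ in the norm $\|\cdot\|$. Let $P_x$ be the mixed law of $N$.

**Step 3: Fisher information.** Given the observed past, $\omega$ affects the intensity only on its own window. By (2.2), the conditional density of a window under $P_x$ is therefore its conditional density under $\theta^x$ multiplied by $\int\mathcal E(\delta\omega)\pi_x(d\omega)$. Here $\mathcal E$, and $W$ and $A$ below, are computed with the intensity associated with $\theta^x$. The score of the window, multiplied by $\sqrt n$, is
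$$\sqrt n\int\partial_x\lambda_s\,dW_s+\frac{-\int\mathcal E(\delta\omega)\varpi(d\omega)+\sqrt n\int\partial_x\mathcal E(\delta\omega)\pi_x(d\omega)}{\int\mathcal E(\delta\omega)\pi_x(d\omega)}.$$

Expand $\mathcal E(\delta\omega)$ to order $K$ in $\delta$. If the window has $m$ points, the remainder is at most $C\delta^{K+1}(1+m)^{K+1}e^{C\delta m}$. The denominator lies between $e^{-C\delta(1+m)}$ and $e^{C\delta(1+m)}$. The choice of weights and the exponential moments of Lemma 8.1 give, in every $L^p$,
$$\int\mathcal E(\delta\omega)\varpi(d\omega)=A+O(\delta),\qquad\sqrt n\,\partial_x\mathcal E(\delta\omega)=O(\delta).$$
The fraction is thus $-A+O(\delta)$ in $L^2$.

By Lemma 8.1, the second moment of the rescaled score differs by $o(1)$ from the left side of (8.9). This holds uniformly, apart from $O(\ell)$ boundary windows. The scores of successive windows are martingale differences, so
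$$\mathcal I(x)\le\int_0^1\iota+2\varepsilon+o(1).$$

**Step 4: conclusion.** Let $\Phi(x)$ be the mean of $\Psi$ over the random path. Since $\psi$ is affine in $\nu$ and the mean of $\omega$ does not depend on $x$,
$$\sqrt n\,\Phi'(x)\to\int_0^1D\psi(\theta_t^*)\,\mathbf d(t)\,dt.$$
Given $x$, the variance of $\Psi$ is $O(\delta^2/n)=o(1/n)$. So the left side of (8.8) bounds the maximal risk from below, to first order.

Let $n\to\infty$, then spread out $p$ so that $\mathcal I(p)\to0$, and then let $\varepsilon\to0$. The lower limit in the theorem is at least
$$\Big(\int_0^1D\psi\,\mathbf d\Big)^2\Big/\int_0^1\mathbf d^\top\Gamma_K\mathbf d.$$
Letting $\mathbf d$ approach $\Gamma_K^{-1}D\psi^\top$ gives $\Sigma_K(\theta^*)$. ∎

### 8.6 Proof of Theorem 5.6

Write $\theta^*=(\nu,a,b)$. Choose $\gamma'>\gamma$ and $\beta'>\beta$ with $\gamma'\le\beta'$, and $c\in(0,1)$, such that $\sigma=\gamma'+\beta'$ satisfies
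$$c>\frac{1-2\sigma}{1+2\sigma},\qquad(1+c)\sigma<\alpha.$$
This is possible by the assumption on $\alpha$. Put
$$w=n^{-c},\quad\delta_1=(w/n)^{\gamma'},\quad\delta_2=(w/n)^{\beta'},\quad\Delta=\delta_1\delta_2 .$$
Then $\Delta n^\alpha\to\infty$, while $\Delta\sqrt{nw}$ tends to $0$ as a power of $n$.

**Step 1: Gaussian priors.** Let $\chi_k(t)=\cos(\pi(t/w-k)/2)\mathbf 1_{|t/w-k|\le1}$, and put $Q(r,s)=\sum_k\chi_k(r)\chi_k(s)$. Then $Q(s,s)=1$, $|Q|\le1$, and $Q(r,s)=0$ when $|r-s|>2w$.

For $x\in[0,1]$, let $(\xi_k,\xi_k')$ be independent pairs of standard normal variables with correlation $x$. Let $O$ be the linear interpolation, on the grid $w\mathbb Z$, of an independent centred Gaussian process with covariance $e^{-b|t-s|}$. The covariance of $O$ is $C_O(s,t)=(1+O(w))e^{-b|t-s|}$. Set
$$\nu_t=\nu-\frac{x\Delta}b+\delta_1\sum_k\xi_k\chi_k(t)+\sqrt{(1-x)\Delta}\;O_t,\qquad a_t=a+\delta_2\sum_k\xi_k'\chi_k(t),\qquad b_t=b.$$

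Note that $\gamma<1/4$ and $\sqrt\Delta\le n^{-\gamma'}$. Gaussian tail bounds show that, outside a negligible event,
$$\|\theta-\theta^*\|\lesssim(w/n)^{\gamma'-\gamma}+(w/n)^{\beta'-\beta}+n^{\gamma-\gamma'}\to0.$$
To keep every path in a compact subset of $\mathcal O$, apply to both perturbations a smooth bounded truncation which is the identity near $0$. It is inactive outside a negligible event. Let $P_x$ be the mixed law of $N$.

**Step 2: an exact cancellation.** For an event $\mathcal B$, the probability of $\mathcal B$ given the path is a smooth function $F$ of a finite Gaussian vector. Its first two derivatives are bounded by a power of $n$. The mean $\mu_x$ and covariance $C_x$ of the vector are affine in $x$, and Gaussian integration by parts gives
$$\partial_xEF=E\big[\mu_x'\cdot\nabla F+\tfrac12\operatorname{tr}(C_x'\nabla^2F)\big].$$

The intensity is affine in the pair of functions $(\nu_t,a_t)$. Let two perturbations change it by $\dot\lambda$ and $\dot\lambda'$. The first and mixed second derivatives of the likelihood, divided by the likelihood, are
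$$\int\dot\lambda_t\,dW_t\qquad\text{and}\qquad\iint_{r\ne t}\dot\lambda_r\dot\lambda'_t\,dW_rdW_t,$$
where $W$ is computed with the current path. Hence $\partial_xP_x(\mathcal B)=\Delta\,E[\mathbf 1_{\mathcal B}\,\Xi]$ up to a negligible term, with
$$\Xi=\iiint_{s<t,\ r\ne t}Q(r,s)e^{-b(t-s)}dW_r\,dN_s\,dW_t-\iint_{s<t}C_O(s,t)\,dW_sdW_t-\frac1b\int dW_t .$$
All integrals are over $[0,n]$.

At a point $s$ of $N$, the measure $dW$ has an atom of mass $1/\lambda_s$. So the diagonal $r=s$ of the triple integral equals
$$\iint_{s<t}e^{-b(t-s)}\frac{dN_s}{\lambda_s}dW_t=\iint_{s<t}e^{-b(t-s)}dW_sdW_t+\int\frac{1-e^{-bt}}b\,dW_t.$$
Let $\Xi'$ be the part of the triple integral with $r\ne s$. Then
$$\Xi=\Xi'+\iint_{s<t}\big(e^{-b(t-s)}-C_O(s,t)\big)dW_sdW_t-\frac1b\int e^{-bt}dW_t .$$
The last two terms have second moments $O(nw^2)$ and $O(1)$.

Write $\Xi'=\int H_zdW_z$, where $z=\max(r,t)$. The integrand is predictable and, up to a negligible error, is a local statistic. Suppose that no two elements of $(N\cap[z-2\ell,z))\cup\{z\}$ are within $2w$ of each other. Then only the Lebesgue part of $dW_r$ contributes, and $H_z$ is $w$ times a local statistic. The complementary event has probability $\lesssim w$, by the compensation formula and Lemma 8.1. Thus $EH_z^2\lesssim w$ and $E\Xi'^2\lesssim nw$. Integrating over $x$,
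$$\sup_{\mathcal B}|P_1(\mathcal B)-P_0(\mathcal B)|\lesssim\Delta\sqrt{nw}\to0 .$$

**Step 3: conclusion.** Under the prior with index $x$, the integrated baseline equals $\nu-x\Delta/b+O_P(n^{-1/2})$. Recall that $n^{-1/2}\le n^{-\alpha}=o(\Delta)$.

Given an estimator, test $x=0$ against $x=1$ by comparing it with $\nu-\Delta/(2b)$. By Step 2, the two error probabilities sum to at least $1-o(1)$. Up to an event of probability $o(1)$, a testing error implies an estimation error of at least $n^{-\alpha}$. Both priors put mass $1-o(1)$ on $\{\|\theta-\theta^*\|\le\varrho\}$, and the theorem follows. ∎
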